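\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\operatorname{ind}}
\begin{document}

\begin{center}
{\bf ON THE NUMBER OF INEQUALITIES IN CRITERIA FOR REAL ROOTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\begin{abstract}
Let $s(n)$ be the number of ones in the binary expansion of $n$. We prove that the monic real polynomials of degree $n$ with only real roots, multiple roots allowed, can be described by $n-s(n)$ non-strict polynomial inequalities in the coefficients, and that the signs of a smaller fixed set of polynomials never suffice. Thus the number $n-1$ given by the Bezout matrix is the least possible exactly when $n$ is a power of two. For weak interlacing of two monic polynomials of degree $n$ the least number is $2n-s(n)$. The upper bounds follow from a necessary and sufficient condition for a basic closed semialgebraic set to be given by $N$ non-strict inequalities. This condition also leads to the least number of inequalities for the orbit space of every finite real linear group. The inequalities are shown to exist; their degrees are not estimated.
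\end{abstract}

\section{Introduction.}

The Bezout matrix turns questions about the roots of polynomials into sign conditions on their coefficients. Airapetyan \cite{air} expressed its principal minors through divided differences with possibly multiple nodes, and deduced a test for real interlacing roots. In degree $n$, tests of this kind use $n-1$ conditions for the reality of the roots and $n$ conditions for strict interlacing. In this paper we find how many conditions are needed when multiple roots are admitted. The answer depends on the binary digits of $n$.

The closest earlier result is due to Br\"ocker \cite{br3}. It implies that $\lfloor n/2\rfloor$ inequalities describe the polynomials with real roots if one neglects a set of smaller dimension. It belongs to the Br\"ocker--Scheiderer theory \cite{br2,sch,abr}, which determines the least number of {\em strict} inequalities for any basic open set. For closed sets that theory gives bounds, and exact results are available for special classes such as polyhedra \cite{ab}. Our main tool, Theorem \ref{t4}, is an exact criterion for every basic closed set. To our knowledge no such criterion was known.

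\section{Main Results.}

For real polynomials $P,Q$ of degree at most $n$, the Bezout matrix $B(P,Q)=\|b_{ij}\|$ is defined by
\[
\sum_{i,j=1}^n b_{ij}x^{i-1}y^{j-1}=\frac{P(x)Q(y)-P(y)Q(x)}{x-y}.
\]
Let $P$ and $Q$ be monic of degree $n$, with roots $x_i$ and $y_i$. The following facts are classical (see \cite{kn}).

\begin{itemize}
\item The number of negative eigenvalues of $B(P,P')$ is the number of distinct pairs of non-real roots of $P$. So all roots are real if and only if this matrix is positive semidefinite. Since $b_{nn}=n$, one can pass to the Schur complement of $b_{nn}$, and the sums of its principal minors of each order give $n-1$ non-strict inequalities.
\item If the roots of $P$ are real, then $B(P,Q)$ is positive semidefinite if and only if the roots of $Q$ are real and
\begin{equation}\label{int}
y_1\le x_1\le y_2\le\dots\le y_n\le x_n.
\end{equation}
(Cancelling the common factor reduces this to the positive definite case.)
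\end{itemize}

\begin{definition}
Let $X\subset\R^d$ be a real algebraic set. A subset $S\subset X$ is basic closed if $S=\{a\in X: F_1(a)\ge0,\dots,F_N(a)\ge0\}$ for some real polynomials $F_i$. Denote the least such $N$ by $\nu(S)$. Denote by $\mu(S)$ the least size of a fixed set of polynomials whose signs ($+$, $0$ or $-$) at a point of $X$ determine whether it belongs to $S$.
\end{definition}

Clearly $\mu(S)\le\nu(S)$. Let $s(n)$ be the sum of the binary digits of $n$.

\begin{theorem}\label{t1}
Let $S\subset X=\R^n$ be the set of monic polynomials of degree $n$ all of whose roots are real. Then
\[
\mu(S)=\nu(S)=n-s(n)=\lfloor n/2\rfloor+\lfloor n/4\rfloor+\lfloor n/8\rfloor+\cdots.
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $S\subset X=\R^{2n}$ be the set of pairs of monic polynomials of degree $n$ whose roots are real and satisfy (\ref{int}). Then $\mu(S)=\nu(S)=2n-s(n)$.
\end{theorem}

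\begin{example}
For $n=2,3,\dots,9$ the number in Theorem \ref{t1} is $1,1,3,3,4,4,7,7$. For $n=2,3$ the single inequality says that the discriminant is nonnegative.
\end{example}

\begin{example}
Let $n=4$, and let $D_k$ be the lower right $k\times k$ minor of $B(P,P')$. The sequence $1,D_1,\dots,D_4$ cannot have three changes of sign, so the roots are real and distinct if and only if $D_3>0$ and $D_2D_4>0$. The non-strict versions of these two inequalities admit $(x^2+1)^2$. By Theorem \ref{t1}, every other pair of polynomials fails as well.
\end{example}

Theorem \ref{t1} is a statement about the symmetric group, and we prove it for every finite group $G\subset O(n)$. Put $V=\R^n$, and let $\pi:\C^n\to\C^d$ be given by generators of the algebra of real $G$-invariant polynomials. The map $\pi$ is finite and its fibers are the orbits. The orbit space $S=\pi(V)$ is a basic closed subset of the real algebraic set $X=\pi(\C^n)\cap\R^d$ (Procesi and Schwarz \cite{ps}). The stabilizers $G_z$ of points $z\in V$ are called isotropy groups. Both $1$ and $G$ are among them.

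\begin{definition}
For a finite group $H$, let $r(H)$ be the largest $m$ such that $H$ contains $(\mathbb Z/2)^m$. For an isotropy group $A$ put
\[
\ell(A)=\max\sum_{i=1}^p r\bigl(N_{A_i}(A_{i-1})/A_{i-1}\bigr),
\]
where $N$ denotes the normalizer and the maximum is taken over all chains of isotropy groups $1=A_0\subset A_1\subset\dots\subset A_p=A$.
\end{definition}

\begin{theorem}\label{t3}
For the orbit space $S\subset X$ of a finite group $G\subset O(n)$,
\[
\mu(S)=\nu(S)=\ell(G).
\]
If $T$ is a Sylow $2$-subgroup of $G$ and $V^T$ is its fixed space, then $\ell(G)\le\log_2|T|$ and $\ell(G)\le n-\dim V^T$. The first bound is attained by the regular representation of every finite group, and the second by every finite reflection group.
\end{theorem}

\begin{remark}
Br\"ocker \cite{br3} showed that $r(G)$ inequalities describe $S$ up to a set of smaller dimension. Moustrou, Riener and Schabert \cite{mrs} constructed them for abelian groups and for $r(G)=1$, and treated his question about the exceptional set. By Theorem \ref{t3}, $r(G)$ inequalities give an exact description in all faithful real representations of $G$ if and only if $T$ is elementary abelian.
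\end{remark}

To state the general criterion we recall the notion of a fan \cite{abr,mar}. Let $K\supset\R$ be a field, and let $\xi\in K^d$ satisfy the equations of $X$. An ordering of $K$ is identified with its sign character $K^\times\to\{\pm1\}$. We say that it {\em lies in} a semialgebraic set if $\xi$ satisfies the sign conditions defining this set.

\begin{definition}
A fan at $\xi$ is a finite nonempty set $\Phi$ of orderings of $K$ which contains the product of any three of its members. If a valuation ring of $K$ contains the coordinates of $\xi$ and is convex for all members of $\Phi$, then the induced orderings of its residue field form a fan $\Phi'$ at the residue $\xi'$ of $\xi$. It is called a specialization of $\Phi$.
\end{definition}

A fan is an affine space over $\mathbb F_2$, the sign of a nonzero element of $K$ is an affine function on it, and the map $\Phi\to\Phi'$ is affine and onto. Let $S$ be basic closed and let $\Phi$ meet $S$. Then the members lying in $S$ form an affine subspace $\Phi\cap S$, whose codimension we call the {\em index} $\ind\Phi$. The image of $\Phi\cap S$ in any specialization lies in $S$.

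\begin{theorem}\label{t4}
A basic closed set $S\subset X$ satisfies $\nu(S)\le N$ if and only if there are algebraic sets
\[
X=Z_0\supset Z_1\supset\dots\supset Z_N\supset Z_{N+1}=\emptyset
\]
with the properties below. Here $Y_j=Z_j\setminus Z_{j+1}$, a point or a fan in $Y_j$ has height $h=j$, and a fan meeting $S$ has weight $w(\Phi)=h(\Phi)+\ind\Phi$.
\begin{itemize}
\item[(a)] $Z_N\subset S$.
\item[(b)] $S\cap Y_j$ is open in $Y_j$ for every $j$, in the Euclidean topology.
\item[(c)] $w(\Phi)\le N$ for every fan $\Phi$ meeting $S$.
\item[(d)] $w(\Phi)\le w(\Phi')$ for every such fan and every specialization $\Phi'$ of it.
\end{itemize}
\end{theorem}

\begin{remark}
The proof of sufficiency uses a compactness argument. It gives neither formulas for the inequalities in Theorems \ref{t1}--\ref{t3} nor bounds for their degrees.
\end{remark}

\section{Proofs.}

We use Tarski's transfer principle and elementary valuation theory \cite{bcr,ep} without comment. In particular, the subrings convex for a given ordering are valuation rings and form a chain, and a subring containing a convex one is convex. We also need three known results.

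\begin{itemize}
\item[(I)] {\em The generation theorem of Br\"ocker and Scheiderer} (\cite[Ch.~V]{abr}, \cite[Ch.~7]{mar}), in the following special case. Let $W$ be a subset of a real algebraic set given by finitely many strict polynomial inequalities. Let $C$ be a semialgebraic subset, open and closed in $W$, and let $m\ge1$. Suppose that every fan in $W$ either misses $C$ or meets it in an affine subspace of codimension at most $m$. Then $C=W\cap\{g_1>0,\dots,g_m>0\}$ for some polynomials $g_i$.
\item[(II)] {\em Br\"ocker's trivialization theorem} \cite{br1}. For every fan on a field there is a valuation ring, convex for all its members, on whose residue field they induce at most two orderings.
\item[(III)] A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth \cite[Prop.~2.6.2]{bcr}.
\end{itemize}

Pasting by means of (III), and counting the polynomials which must vanish along a chain of subvarieties, are devices of \cite{br2,sch}. The relation between fans and elementary abelian subgroups underlies \cite{br3}. The new step is to choose one inequality that lowers the largest weight in all the layers $Y_j$ at once.

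\medskip
{\bf Proof of Theorem \ref{t4}: necessity.}
Let $S=X\cap\{F_1\ge0,\dots,F_N\ge0\}$, and let $Z_j$ be the set where at least $j$ of the $F_i$ vanish. Then (a) is clear. On $Y_j$ the set of vanishing $F_i$ is locally constant, which gives (b). For a fan at $\xi$, the subspace $\Phi\cap S$ is cut out by the signs of the $N-h(\Phi)$ nonzero elements $F_i(\xi)$, which gives (c). Those $F_i$ with $F_i(\xi')\ne0$ cut out the preimage of $\Phi'\cap S$, of codimension $\ind\Phi'$. There are $h(\Phi')-h(\Phi)$ other nonzero $F_i(\xi)$, which gives (d).

\medskip
{\bf Proof of Theorem \ref{t4}: sufficiency.}
Call a rational function {\em regular} if it has a denominator positive on $\R^d$. It is enough to describe $S$ by $N$ regular functions. Choose sums of squares of polynomials $\rho_j$ with $Z_j=X\cap\{\rho_j=0\}$, and put
\[
\eta_j(a)=\frac{\rho_j(a)}{1+(2+|a|^2)\rho_j(a)}.
\]
This function is regular, $0\le\eta_j<1/2$, and its zero set in $X$ is $Z_j$. Outside $Z_j$ we have $1/\eta_j=2+|a|^2+1/\rho_j$. Applying (III) to $1/\varphi$ after the closed embedding $a\mapsto(a,1/\rho_j(a))$, we get:

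\begin{itemize}
\item[($*$)] If a continuous semialgebraic function $\varphi$ is positive on a semialgebraic set closed in $X\setminus Z_j$, then $\varphi>\eta_j^L$ on this set for all large $L$.
\end{itemize}

We construct regular functions $f_N,f_{N-1},\dots,f_1$ in this order. Put $U_k=X\cap\{f_{k+1}>0,\dots,f_N>0\}$. For $k=N,\dots,0$ we require:

\begin{itemize}
\item[($A_k$)] $f_i>0$ on $S\setminus Z_i$ for $i>k$; in particular, $S\setminus Z_{k+1}\subset U_k$.
\item[($B_k$)] $U_k\cap Y_k\subset S$.
\item[($C_k$)] Every fan in $U_k\setminus Z_k$ which meets $S$ has weight at most $k$.
\end{itemize}

For $k=N$ these hold by (a) and (c). Suppose that they hold for some $k\ge1$. Call a fan {\em critical} if it lies in $U_k\setminus Z_k$, meets $S$, and has weight $k$. For $0\le j<k$ call a regular function $f$ {\em $j$-good} if
\begin{itemize}
\item[(i)] $f>0$ on $S\setminus Z_k$;
\item[(ii)] $f\le0$ on $(U_k\cap Y_{k-1})\setminus S$;
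\item[(iii)] $f$ is negative at some member of every critical fan of height at least $j$.
\end{itemize}
If $f_k$ is $0$-good, then ($A_{k-1}$) and ($B_{k-1}$) hold. So does ($C_{k-1}$), because $U_{k-1}$ contains no critical fan. We find $j$-good functions by descending induction on $j$.

\smallskip
{\em Step 1. A single layer.} Let $j<k$ and $m=k-j$. By (b), ($A_k$) and ($C_k$), statement (I) applies to $W=U_k\cap Y_j$ and $C=S\cap Y_j$. Thus
\[
S\cap Y_j=U_k\cap Y_j\cap\{g_1>0,\dots,g_m>0\}.
\]
A critical fan of height $j$ has index $m$, so none of these $m$ inequalities is redundant on it. Hence $g=g_1$ is positive on $S\cap Y_j$ and negative at some member of every critical fan of height $j$. If $j=k-1$, then $m=1$ and $g$ also satisfies (ii).

\smallskip
{\em Step 2. Restoring positivity.} Suppose that $f$ satisfies (ii) and (iii) and is positive on $(S\cap Z_j)\setminus Z_k$. The set $\{a\in S\setminus Z_k:f(a)\le0\}$ is closed in $X\setminus Z_k$ and misses $Z_j$. By ($*$), $\rho_j/(1-f)>\eta_k^L$ on this set for some $L$. Then $\eta_k^Lf+\rho_j$ is positive on $S\setminus Z_k$. It has the sign of $f$ on $Z_j\setminus Z_k$, so it is $j$-good. In particular, Step 1 yields a $(k-1)$-good function.

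\smallskip
{\em Step 3. Adding a layer.} Let $j\le k-2$, let $f$ be $(j+1)$-good, and take $g$ and $m$ from Step 1. Write $\eta=\eta_{j+1}$. By ($*$) there is $L$ such that $g>\eta^L$ on $S\cap Y_j$. For $M\ge1$ put
\[
f^{(M)}=\eta_k^Mf+\eta\,(g-\eta^L).
\]
This function has the sign of $f$ on $Z_{j+1}\setminus Z_k$ and is positive on $S\cap Y_j$. By Step 2 it remains to find $M$ such that $f^{(M)}$ is negative at some member of every critical fan of height $j$.

Assume that for every $M$ this fails for some critical fan $\Phi_M$ of height $j$. Replacing $\Phi_M$ by an affine subspace complementary to $\Phi_M\cap S$, we may assume that it has $2^m$ members, exactly one of which lies in $S$. It is still critical. At that member $f$, $g$ and $f^{(M)}$ are positive. Hence they are nonzero on the fan, and $f^{(M)}$ is positive on all of it.

We claim that $f$ is positive on all of $\Phi_M$ too. Take the member in $S$ as the origin. Then the signs of $f$ and $g$ are characters of $\mathbb F_2^m$, and the second is nontrivial by Step 1. A group is not a union of two proper subgroups. So if the first were nontrivial, $f$ and $g$ would both be negative at some member, and so would $f^{(M)}$. This proves the claim. At a member where $g<0$, the inequality $f^{(M)}>0$ gives
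\begin{equation}\label{small}
\eta^{L+1}<\eta_k^Mf,
\end{equation}
and the same holds with any smaller exponent in place of $M$.

Take the ultraproduct of the fields carrying the $\Phi_M$, with their points and their $2^m$ orderings, over a nonprincipal ultrafilter. By \L o\'s's theorem we obtain a field $K\supset\R$ and a critical fan $\Phi$ of height $j$ at a point $\xi\in K^d$. The function $f$ is positive on $\Phi$, and at one member $\gamma$ inequality (\ref{small}) holds for all $M$.

Consider the $\gamma$-convex ring
\[
O_1=\{c\in K:\ |c|\le\eta_k(\xi)^{-M}\ \hbox{in the ordering $\gamma$, for some }M\}.
\]
It contains the coordinates of $\xi$ and $1/\rho_k(\xi)$, and hence also $f(\xi)$. By (\ref{small}) it does not contain $1/\eta(\xi)$. Let $O_2$ be the ring given by (II) for $\Phi$. Both rings are $\gamma$-convex, so one contains the other. The larger ring $O$ is convex for all members of $\Phi$ and defines a specialization $\Phi'$ at a point $\xi'$.

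Since $\rho_k(\xi)$ is a unit of $O$, we have $h(\Phi')<k$. The fan $\Phi'$ meets $S$, so $f_i(\xi')\ne0$ for $i>k$ by ($A_k$). Therefore the $f_i$ keep their signs, and $\Phi'$ lies in $U_k\setminus Z_k$. By (d) and ($C_k$) its weight is $k$, so it is critical.

If $O=O_1$, then $\eta(\xi')=0$, whence $h(\Phi')>j$. If $O=O_2$, then $\ind\Phi'\le1$, whence $h(\Phi')\ge k-1>j$. In both cases $f$, being $(j+1)$-good, is negative at a member of $\Phi'$. Then it is negative at a member of $\Phi$, a contradiction. This completes the construction of $f_N,\dots,f_1$.

\smallskip
{\em Step 4. Non-strict inequalities.} By ($A_0$) and ($*$) there is $L$ such that $f_k>\eta_k^L$ on $S\setminus Z_k$ for all $k$. The functions
\[
F_k=\eta_k\,(f_k-\eta_k^L),\qquad k=1,\dots,N,
\]
are nonnegative on $S$. Let $a\in Y_j\setminus S$. By ($B_j$) there is $k>j$ with $f_k(a)\le0$. Since $a\notin Z_k$, we get $F_k(a)<0$. Theorem \ref{t4} is proved.

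\medskip
{\bf Proof of Theorem \ref{t3}: the upper bound.}
The stabilizer of a point $z$ with coordinates in any extension field of $\R$ is an isotropy group. Indeed, write $z=\sum c_iz_i$ with $z_i\in V$ and $c_i$ linearly independent over $\R$. Then $G_z=\bigcap G_{z_i}$ is the stabilizer of a generic real combination of the $z_i$. For isotropy groups $H\subset A$ we have
\begin{equation}\label{chain}
\ell(A)\ge\ell(H)+r(N_A(H)/H).
\end{equation}
Put $N=\ell(G)$ and $h(\pi(z))=\ell(G_z)$. The set $Z_j=\{h\ge j\}$ is algebraic, since it consists of the real points in the image of a finite union of linear subspaces under the finite map $\pi$. We check (a)--(d).

Let $\pi(z)\in X\setminus S$ and $H=G_z$. Then $z\ne\bar z=\sigma z$ for some $\sigma\in G$, and $\sigma$ gives an element of order two in $N_G(H)/H$. By (\ref{chain}), $\ell(H)<N$, which proves (a). Suppose that a sequence of such points $\pi(z_p)$ converges to a point of $S$. After passing to a subsequence, $H$ and $\sigma$ are constant and $z_p$ tends to a real point $z$. Then $G_z$ contains $H$ and $\sigma$, so $\ell(G_z)>\ell(H)$. This proves (b). For (c) and (d) we need a lemma.

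\begin{lemma}
Let $\Phi$ be a fan at $\xi=\pi(z)$ with $2^m$ members, exactly one of which lies in $S$. Here $z$ has coordinates in an algebraic closure of $K$. Put $H=G_z$. Then $m\le r(N_G(H)/H)$. If a specialization $\Phi'$ of $\Phi$ lies entirely in $S$, then there is an isotropy group $A\supset H$ with $\ell(A)=h(\Phi')$ and $m\le r(N_A(H)/H)$.
\end{lemma}

{\em Proof.} Every conjugate of $z$ over $K$ lies in $Gz$ and has stabilizer $H$. Hence $F=K(z)$ is Galois over $K$. Writing $\tau z=g_\tau z$, we get an embedding $\tau\mapsto g_\tau^{-1}H$ of its Galois group in $N_G(H)/H$.

Let $O$ be the ring given by (II). If $\Phi'$ is given, by a ring $O^*$, replace $O$ by the smaller of the two rings; there are still at most two residue orderings. Extend $O$ to a valuation ring $O_F$ of $F$, with valuation $v$, residue field $l$, decomposition group $D$ and inertia group $I$.

For $\alpha\in\Phi$ let $R_\alpha$ be the real closure of $(K,\alpha)$. The elements of $R_\alpha(i)$ whose modulus is bounded by an element of $O$ form a valuation ring over $O$. All extensions of $O$ to $F$ are conjugate, so we can fix a $K$-embedding $F\to R_\alpha(i)$ under which this ring induces $O_F$. Complex conjugation then restricts to an element $\sigma_\alpha\in D$ with $\sigma_\alpha^2=1$.

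We have $\sigma_\alpha=1$ if and only if $\alpha$ lies in $S$. The member in $S$ therefore shows that $l$ is formally real. Moreover, $\sigma_\alpha\in I$ if and only if the residue ordering of $\alpha$ extends to the normal extension $l$. So $\Phi_0=\{\alpha:\sigma_\alpha\in I\}$ is either all of $\Phi$ or half of it.

For $b\in F^\times$ and $\tau\in I$ let $\chi_b(\tau)$ be the residue of $\tau b/b$. Then $\chi_b$ is a character of $I$ which depends only on $v(b)$. Its values are $\pm1$, since $l$ is formally real. In residue characteristic zero these characters separate the elements of $I$ \cite[Ch.~5]{ep}. Hence $I$ is an elementary abelian $2$-group. It is central in $D$, because $D$ preserves $v$ and so $\chi_b(\delta\tau\delta^{-1})=\chi_{\delta^{-1}b}(\tau)=\chi_b(\tau)$ for $\delta\in D$.

Next we show that $\alpha\mapsto\sigma_\alpha$ is injective on $\Phi_0$. Diagonalize the trace form of $F/K$, with entries $c_p=\operatorname{Tr}(b_p^2)\ne0$. The form is positive definite exactly at the member lying in $S$. Thus the signs of the $c_p$ are affine functions cutting out one point of $\Phi$, and so they separate the points of $\Phi$. Replace $b_p$ by a conjugate of least value; this does not change $c_p$. Then $c_p=b_p^2u_p$, where $u_p$ is $1$ plus a sum of squares of elements of $O_F$. In $R_\alpha(i)$ we have
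\[
c_p/|b_p|^2=u_p\,b_p/\sigma_\alpha b_p .
\]
For $\alpha\in\Phi_0$ the field $l$ is mapped into the residue field of $R_\alpha$, so the residue of $u_p$ is positive. Hence the sign of $c_p$ at $\alpha$ is $\chi_{b_p}(\sigma_\alpha)$, and $\sigma_\alpha$ determines $\alpha$.

Let $E$ be generated by the $\sigma_\alpha$, $\alpha\in\Phi_0$, together with one $\sigma_\beta\notin I$ if $\Phi_0\ne\Phi$. By the above, $E$ is elementary abelian of order at least $2^m$. This proves the first assertion.

For the second, put $O_F^*=O^*O_F$. In each of our embeddings this ring consists of the elements of $F$ whose modulus is bounded by an element of $O^*$. It contains the coordinates of $z$, which are integral over $\R[\xi]$. Let $z'$ be the residue of $z$ for this ring and $A=G_{z'}$. Then $A\supset H$ and $\pi(z')=\xi'$. Since $\Phi'$ lies in $S$, the point $z'$ is real in each embedding. Therefore $\sigma_\alpha z$ also has residue $z'$, that is, $g_{\sigma_\alpha}\in A$. So $E$ embeds in $N_A(H)/H$, and the lemma is proved.

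\smallskip
Now let $\Phi$ be any fan meeting $S$. The first assertion, applied to an affine subspace complementary to $\Phi\cap S$, and (\ref{chain}) give (c). If $\Phi'$ is a specialization, then $\Phi\cap S$ has codimension $\ind\Phi-\ind\Phi'$ in the preimage of $\Phi'\cap S$. The second assertion, applied to a complementary subspace inside this preimage, and (\ref{chain}) give
\[
\ind\Phi-\ind\Phi'\le h(\Phi')-h(\Phi),
\]
which is (d). By Theorem \ref{t4}, $\nu(S)\le\ell(G)$.

\medskip
{\bf Proof of Theorem \ref{t3}: the lower bound.}
We use the following observation.

\begin{itemize}
\item[($**$)] Given finitely many nonzero polynomials in $u_1,\dots,u_q$, there are $t_j>0$ such that, for $|u_j|=t_j$, one fixed term of each polynomial exceeds in modulus the sum of the others. It is the constant term whenever that is nonzero.
\end{itemize}
Indeed, take $t_j=\varepsilon^{c^j}$, with $c$ an integer larger than all the degrees and $\varepsilon$ small.

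Let the signs of $F_1,\dots,F_N$ determine membership in $S$. Let $H\subset A$ be isotropy groups and $E\cong(\mathbb Z/2)^m$ a subgroup of $N_A(H)/H$. It suffices to show that at least $m$ of the polynomials $F_p\circ\pi$ vanish identically on $V^A$ but not on $V^H$. Summation along a chain then gives $N\ge\ell(G)$.

Choose $z_0\in V^A$ at which only those $F_p\circ\pi$ vanish that vanish on all of $V^A$. The group $E$ acts faithfully on $V^H$, because $H$ is an isotropy group. Let $e_1,\dots,e_q$ be a basis of $V^H$ consisting of eigenvectors, with characters $\chi_1,\dots,\chi_q$. Write $\chi_j=\prod_k\psi_k^{m_{jk}}$ in a basis $\psi_1,\dots,\psi_m$ of the character group of $E$. Apply ($**$) to the nonzero polynomials among
\[
\widetilde F_p(u)=F_p\Bigl(\pi\bigl(z_0+\textstyle\sum u_je_j\bigr)\Bigr).
\]
For $\sigma\in E$ define $\omega_k\in\{1,i\}$ by $\omega_k^2=\psi_k(\sigma)$, and put
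\[
u_j=t_j\prod_k\omega_k^{m_{jk}},\qquad z_\sigma=z_0+\sum_j u_je_j.
\]
Then $\bar z_\sigma=\sigma z_\sigma$. So $\pi(z_\sigma)$ belongs to $X$, and it belongs to $S$ if and only if $\sigma=1$.

Each monomial of $\widetilde F_p$ is $E$-invariant, so at $z_\sigma$ it contains every $\omega_k$ to an even power. Hence, unless $\widetilde F_p=0$, the sign of $F_p(\pi(z_\sigma))$ is a constant times a character of $\sigma$. This character is trivial if $\widetilde F_p(0)\ne0$. The signs distinguish $\sigma=1$ from all other elements, so at least $m$ of these characters are nontrivial. The corresponding $F_p\circ\pi$ vanish on $V^A$ but not on $V^H$. Thus $\mu(S)\ge\ell(G)$, and $\mu(S)=\nu(S)=\ell(G)$.

\medskip
{\bf Proof of Theorem \ref{t1}.}
For any $G$, a step of a chain which contributes $m$ has index divisible by $2^m$. Therefore $\ell(G)\le\log_2|T|$. Let $G$ be the symmetric group permuting the roots, and let $\pi$ send the roots to the coefficients. By Legendre's formula $\log_2|T|=\sum_{j\ge1}\lfloor n/2^j\rfloor=n-s(n)$.

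The isotropy groups are the products of the symmetric groups of the blocks of a partition of $\{1,\dots,n\}$. Start with singletons. At the $j$th step merge $\lfloor n/2^j\rfloor$ disjoint pairs of blocks of size $2^{j-1}$, and at the end merge all blocks. The exchanges of paired blocks generate an elementary abelian subgroup of rank $\lfloor n/2^j\rfloor$ in $N_{A_j}(A_{j-1})/A_{j-1}$. Hence $\ell(G)=n-s(n)$, and Theorem \ref{t1} follows.

\medskip
{\bf End of the proof of Theorem \ref{t3}.}
In the regular representation every subgroup is an isotropy group, so a composition series of $T$ gives $\ell(G)=\log_2|T|$.

For the second bound, let $H\subset A$ be isotropy groups and $\widehat E/H\cong(\mathbb Z/2)^m$ a subgroup of $N_A(H)/H$. Let $T_1$ be a Sylow $2$-subgroup of $\widehat E$. Then $T_0=T_1\cap H$ is a Sylow $2$-subgroup of $H$, and $T_1/T_0\cong\widehat E/H$ acts faithfully on $V^{T_0}\supset V^H$. Hence $\dim V^{T_1}\le\dim V^{T_0}-m$. Since $T_1$ lies in a Sylow $2$-subgroup of $A$, summation along a chain gives $\ell(G)\le n-\dim V^T$.

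Chains for the factors of a product can be concatenated, so equality for reflection groups has to be checked only for the irreducible types \cite{hum}. If such a group of rank $q$ contains $-1$ in its reflection representation, then $-1$ is a product of $q$ commuting reflections, and $\ell=q$. The remaining types are as follows.
\begin{itemize}
\item $A_{q-1}$: here $\ell=q-s(q)$, and $T$ has $s(q)$ orbits on $\{1,\dots,q\}$.
\item $D_q$ with $q$ odd: the isotropy group $D_{q-1}$ has $\ell=q-1$ and index two in its normalizer, so $\ell=q$.
\item $E_6$: the isotropy group $D_5$ has odd index $27$, so both sides equal $5$.
\item $I_2(q)$ with $q$ odd: $T$ is generated by a reflection, so both sides equal $1$.
\end{itemize}

\medskip
{\bf Proof of Theorem \ref{t2}.}
By Theorem \ref{t1}, $n-s(n)$ inequalities express that the roots of $P$ are real. Positive semidefiniteness of $B(P,Q)$ is expressed by $n$ more, one for the sum of the principal minors of each order. Hence $\nu(S)\le2n-s(n)$.

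Conversely, let the signs of $F_1,\dots,F_N$ determine membership in $S$. A pair $(P,P)$ belongs to $S$ if and only if the roots of $P$ are real. By Theorem \ref{t1}, at least $n-s(n)$ of the $F_p$ do not vanish identically on the diagonal $Q=P$. Fix $P$ with distinct real roots $x_i$ such that none of these $F_p$ vanishes at $(P,P)$.

The numbers $u_i=Q(x_i)/P'(x_i)$ are affine coordinates on the space of monic $Q$, and
\[
\frac{Q(x)}{P(x)}=1+\sum_{i=1}^n\frac{u_i}{x-x_i}.
\]
So $(P,Q)\in S$ if and only if all $u_i\ge0$. By ($**$), at suitable points $u_i=\epsilon_it_i$, $\epsilon\in\{\pm1\}^n$, the sign of each $F_p$ is a constant times a character of $\epsilon$. It does not depend on $\epsilon$ if $F_p(P,P)\ne0$. Exactly one of these $2^n$ points belongs to $S$. Therefore at least $n$ of the $F_p$ vanish at $(P,P)$, and hence on the whole diagonal. Thus $N\ge2n-s(n)$, which proves Theorem \ref{t2}.

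\end{document}
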